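\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A maximum principle for Markowitz's problem with convex generators of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Mean-variance selection with a nonlinear wealth equation and nonnegative wealth is studied in a Brownian market in which withdrawals are allowed. The generator is convex and lower semicontinuous, vanishes at the origin, permits cash holdings and dominates a linear generator. It may be nonsmooth, grow at any rate and take the value $+\infty$. For every positive target mean below the maximal one, optimality is characterized by an adjoint inclusion with terminal, slackness and transversality conditions. If the generator is finite, at most quadratic in the portfolio and one-sided Lipschitz in wealth, and the target cannot be reached without risk, the conditions reduce to a forward-backward equation with possibly discontinuous coefficients. This equation is shown to be solvable. Quadratic growth is the exact limit of the reduction: for every finite deterministic superquadratic convex generator that depends only on the portfolio and offers a risk premium, the equation has, for some target, a bounded solution that is not optimal.

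\section{Introduction}

Markowitz's problem in continuous time can be treated forward in time, by linear-quadratic control \cite{zl}, or backward, by first choosing the terminal wealth and then replicating it. The backward approach is well suited to a prohibition of bankruptcy. Bielecki et al.\ \cite{bjpz} used it to show that in a complete linear market the optimal terminal wealth is a put on the state price density.

Ji \cite{ji} extended this result to wealth equations $-dX=f(t,X,Z)dt-Z\cdot dW$, using the terminal perturbation method of El Karoui, Peng and Quenez \cite{epq01}. For convex $f$ with bounded continuous derivatives, his Theorem 3.3 says that a terminal wealth is optimal exactly when it is a put on an adjoint process driven by $\nabla f$. This leads to a forward-backward stochastic differential equation (FBSDE). For nonsmooth Lipschitz $f$ he proved only sufficiency, and he left open the solvability of the FBSDE, whose coefficients are then discontinuous.

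Necessary conditions without convexity were given by Ji and Peng \cite{jp} for smooth generators and by Wu and Ren \cite{wr} for Lipschitz ones. Ji and Shi \cite{js1} and Ji, Jin and Shi \cite{jjs} solved the problem for a piecewise linear generator when wealth may become negative; the second paper identifies the right subgradient for that model. Nonsmooth Lipschitz wealth equations were treated by duality in utility maximization \cite{cc,js2}. For linear wealth equations with both portfolio and wealth constraints, see Li and Xu \cite{lx} and Heunis \cite{heunis}, whose multipliers have a component in $(L^\infty)^*$. Mnif and Pham \cite{mp} developed an abstract utility duality for convex families of wealth processes. We know of no extension of Ji's criterion to general convex generators beyond the Lipschitz class. That class already excludes a large investor whose effect on returns is linear in his position.

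The present paper keeps convexity and removes smoothness and growth conditions. Since backward equations (BSDEs) with superquadratic generators may have no bounded solution \cite{dhb}, we allow the investor to withdraw money. There are three main results.

\begin{enumerate}
\item Under (A1)--(A4) below, Theorem 3.3 gives a necessary and sufficient condition for optimality. The adjoint $q$ is a continuous It\^o process with no singular part. Money is withdrawn only where $q=0$, and $qX$ satisfies a transversality condition.
\item Under the quadratic growth assumption (Q), and for targets that require risk, there are no withdrawals and transversality is automatic for bounded solutions. Ji's FBSDE is then solvable with $\partial f$ in place of $\nabla f$ (Theorem 4.3). This covers all convex Lipschitz generators, and so answers his question for this equation.
\item For finite convex $f=G(z)$ with $G(0)=0>\inf G$, all bounded solutions of the FBSDE are optimal if and only if $G$ grows at most quadratically (Theorem 4.4).
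\end{enumerate}

Several tools are borrowed. Lemma 2.5 is a version of the duality for minimal supersolutions in \cite{dhk,dkrt}. Limits of deflators are taken as in \cite{fk,ks}, and adjoint equations in subdifferential form go back to Bismut \cite{bismut}. Theorem 4.4 was suggested by the nonuniqueness results of \cite{dhb} for BSDEs with a fixed terminal value. The new steps are the identification of the limiting deflator as a solution of the adjoint inclusion, and the construction of nonoptimal solutions of the coupled system.

Section 2 sets up the problem and its backward form. Section 3 proves the optimality condition. Section 4 treats existence and the FBSDE, and Section 5 discusses the scope of the results. Two proofs are deferred to the appendices.

\section{Problem formulation}

Let $(\F_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$. All processes are progressively measurable, and relations between integrands hold $dt\otimes dP$-a.e. Every local martingale is an integral against $W$, so the finite variation part of a c\`adl\`ag semimartingale is uniquely defined. A nonnegative supermartingale $S$ on $[s,T]$ is required to be finite but not integrable; it is an ordinary supermartingale on each set $\{S_s\le k\}$.

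Let $\mathcal L$ be the set of $\R\times\R^d$-valued processes $a=(\beta,\gamma)$ with $\int_0^T(|\beta|+|\gamma|^2)dt<\infty$ a.s. For $a\in\mathcal L$, define $\Gamma^a>0$ by
\[
d\Gamma^a=\Gamma^a(\beta\,dt+\gamma\cdot dW),\qquad \Gamma^a_0=1 .
\]

\subsection{The wealth process}

As in \cite{ji}, a portfolio $\pi$ is represented by $Z=\sigma'\pi$, where $\sigma$ is the volatility matrix. The generator $f(t,\omega,u)$ is defined for $u=(x,z)\in\R_+\times\R^d$ and takes values in $(-\infty,\infty]$. Our assumptions on it are the following.

\medskip
(A1) $f$ is convex in $u$, $f(t,0,0)=0$, and $f$ is a normal integrand: its epigraph is closed and depends on $(t,\omega)$ in a progressively measurable way.

(A2) For each $x\ge0$, $f(t,x,0)$ is finite and $\int_0^T|f(t,x,0)|dt<\infty$ a.s.

(A3) There is $a^0=(\beta^0,\gamma^0)\in\mathcal L$ such that $f(t,u)\ge a^0_t\cdot u$ for all $u$.
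\medskip

Thus cash can always be held, and the market is no better than some linear market. We write $\Gamma^0=\Gamma^{a^0}$. Measurability questions are settled by \cite[Chapter 14]{rw}. In particular, a measurable multifunction with nonempty closed values has countably many measurable selections that are dense in each value.

\begin{definition}
A wealth process on $[s,T]$ is a c\`adl\`ag process $X\ge0$, with $X_s$ constant, such that
\begin{equation}
-dX_t=f(t,X_t,Z_t)dt-Z_t\cdot dW_t+dC_t. \tag{2.1}
\end{equation}
Here $\int_s^T(|Z|^2+|f(t,X,Z)|)dt<\infty$ a.s., and the cumulative withdrawal $C$ is c\`adl\`ag and nondecreasing with $C_s=0$. Unless stated otherwise, $s=0$.
\end{definition}

\begin{example}
A large investor. Let $f=-r_tx-\theta_t\cdot z+\kappa_t|z|^p$, with $p\ge1$, $\kappa\ge0$ and $(r,\theta)\in\mathcal L$. Then (A1)--(A3) hold. An effect on returns that is linear in the position corresponds to $p=2$.
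\end{example}

\begin{example}
Frictions and constraints. One may add to this generator a nonnegative tax $\alpha(\theta_t\cdot z)^+$ or a nonnegative borrowing cost $(\bar r_t-r_t)(x-\sum_i\pi_i)^-$. One may also set $f=+\infty$ outside a closed convex set containing $\R_+\times\{0\}$.
\end{example}

\subsection{Backward formulation}

Given an initial wealth $y$ and a target $c$, the problem is to
\begin{equation}
\text{minimize }\operatorname{Var}X_T\text{ over wealth processes with }X_0\le y,\ EX_T=c. \tag{2.2}
\end{equation}
Let $\bar c(y)\le\infty$ be the supremum of $EX_T$ over wealth processes with $X_0\le y$. Our Slater condition is

\medskip
(A4) $y>0$ and $0<c<\bar c(y)$.
\medskip

For $\F_T$-measurable $\xi\ge0$, let $\rho(\xi)$ be the infimum of $X_0$ over wealth processes with $X_T=\xi$. It is nondecreasing in $\xi$, since money can be withdrawn at time $T$. Put $D=(\mathbb Q\cap[0,T))\cup\{T\}$.

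\begin{definition}
A deflator is a pair $(q,A)$ of nonnegative c\`adl\`ag processes such that $qX+A$ is a supermartingale on $[s,T]$ for every $s\in D$ and every wealth process $X$ on $[s,T]$.
\end{definition}

Deflators form a convex cone. By (A3) and It\^o's formula, $(\Gamma^0,0)$ is a deflator.

\begin{lemma}
Assume (A1) and (A3). Then
\[
\rho(\xi)=\sup\{E[q_T\xi]-A_0:\ (q,A)\text{ a deflator},\ q_0=1\}.
\]
If $\rho(\xi)<\infty$, there is a wealth process $X^\xi$ with $X^\xi_T=\xi$ that lies below every wealth process $X$ with $X_T\ge\xi$. In particular $X_0^\xi=\rho(\xi)$.
\end{lemma}

The proof is in Appendix A. By this lemma and Fatou's lemma,
\[
U(y)=\{\xi\in L^2(\F_T):\ \xi\ge0,\ \rho(\xi)\le y\}
\]
is closed and convex in $L^2$. By truncation and scaling, it contains elements of every mean in $[0,\bar c(y))$. Hence (2.2) is equivalent to
\begin{equation}
\text{minimize }E\xi^2-c^2\text{ over }\xi\in U(y)\text{ with }E\xi=c. \tag{2.3}
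\end{equation}

We shall use the strictly positive continuous process
\[
X^\circ_t=y\exp\Big(-\frac1y\int_0^tf(s,y,0)^+ds\Big).
\]
It is a wealth process with $Z=0$, because $\beta_t^0x\le f(t,x,0)\le (x/y)f(t,y,0)$ for $0\le x\le y$.

\section{A necessary and sufficient condition for optimality}

The solution map of (2.1) cannot be differentiated under our assumptions. Instead, we first obtain a multiplier among the deflators and then determine its dynamics.

\begin{lemma}
Assume (A1)--(A4), and let $\xi^*$ be optimal for (2.3). There are $\mu>0$ and a deflator $(q,A)$ such that
\[
\xi^*=(\mu-q_T)^+,\qquad E[q_T\xi^*]=q_0y+A_0 .
\]
\end{lemma}

\textbf{Proof.} \emph{Step 1: the mean constraint.} The function
\[
w(m)=\inf\{\tfrac12E\xi^2:\ \xi\in U(y),\ E\xi=m\}
\]
is convex on $\R$ and finite on $[0,\bar c(y))$. Take $\mu\in\partial w(c)$. Since $w(0)=0<w(c)$, we have $\mu>0$. Then $\xi^*$ minimizes $\frac12E(\xi-\mu)^2$ over $U(y)$; call the minimum $v$. Comparison with $\xi^*\wedge\mu$ gives $\xi^*\le\mu$.

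\emph{Step 2: the budget constraint.} Let $I=\{\xi\in L^2(\F_T):0\le\xi\le\mu\}$. Let $\mathcal G$ be the convex cone of all $(\eta,k)\in L^2(\F_T)\times\R$ such that $0\le\eta\le q_T$ and $k=q_0y+A_0$ for some deflator. Set
\[
\Phi(\xi;\eta,k)=\tfrac12E(\xi-\mu)^2+E[\eta\xi]-k .
\]
For $\xi\in I$, Lemma 2.5 and monotone convergence show that $\sup_{\mathcal G}(E[\eta\xi]-k)$ equals $0$ if $\rho(\xi)\le y$ and $+\infty$ otherwise. The set $I$ is convex and weakly compact. The function $\Phi$ is convex and weakly lower semicontinuous in $\xi$, and affine and continuous in $(\eta,k)$. The minimax theorem \cite{sion} therefore gives $v=\sup_{\mathcal G}\min_I\Phi$.

The inner minimum is attained at $\xi_\eta=(\mu-\eta)^+$. Using $\eta=\mu-\xi_\eta+(\eta-\mu)^+$, we find
\[
v-\Phi(\xi_\eta;\eta,k)=\tfrac12E(\xi^*-\xi_\eta)^2+E[(\eta-\mu)^+\xi^*]+\big(k-E[\eta\xi^*]\big).
\]
The three terms on the right are nonnegative, so each tends to zero along a maximizing sequence. Pass to a subsequence along which $\xi_\eta\to\xi^*$ a.s. The corresponding deflators satisfy
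\begin{equation}
q^n_0y+A^n_0\to k^*:=E[(\mu-\xi^*)\xi^*],\qquad \liminf_nq^n_T\ge\mu-\xi^*. \tag{3.1}
\end{equation}

\emph{Step 3: the limit.} Every sequence of nonnegative random variables has convex combinations of its tails that converge a.s.\ in $[0,\infty]$ \cite[Lemma A1.1]{ds}. Apply this on $\Omega\times D\times\{1,2\}$. Such combinations preserve (3.1), so we may assume that $q^n_r\to\tilde q_r$ and $A^n_r\to\tilde A_r$ a.s.\ for all $r\in D$.

Fatou's lemma gives $E[\tilde q_rX^\circ_r+\tilde A_r]\le k^*$, so the limits are finite. It also shows that $\tilde qX+\tilde A$ is a supermartingale indexed by $D\cap[s,T]$, for each wealth process $X$ on $[s,T]$ with $s\in D$. The choices $X=0$ and $X=X^\circ$ show that $\tilde A$ and $\tilde q$ have one-sided limits along $D$.

Let $(q_t,A_t)$ be the right limit for $t<T$, and let $(q_T,A_T)=(\tilde q_T,\tilde A_T)$. Since $X$ is right-continuous, $qX+A$ is the right-continuous regularization of $\tilde qX+\tilde A$. It is therefore a supermartingale, and its initial value is not larger. So $(q,A)$ is a deflator, and $X=X^\circ$ gives $q_0y+A_0\le k^*$. As $q_T\ge\mu-\xi^*$,
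\[
k^*\le E[q_T\xi^*]\le q_0y+A_0\le k^* .
\]
Hence $q_T=\mu-\xi^*$ on $\{\xi^*>0\}$, while $q_T\ge\mu$ on $\{\xi^*=0\}$. $\blacksquare$

\begin{lemma}
Assume (A1)--(A3). Every deflator has the form
\[
dq=b\,dt+g\cdot dW-dL,\qquad dA=dM-\ell\,dt-d\Lambda ,
\]
where $(b,g)\in\mathcal L$, $M$ is a local martingale, and $L,\Lambda$ are nondecreasing and singular with respect to $dt$. Moreover, $dt\otimes dP$-a.e.,
\begin{equation}
bx+g\cdot z-qf(t,x,z)\le\ell\qquad\text{for all }(x,z)\in\dom f(t,\cdot). \tag{3.2}
\end{equation}
\end{lemma}

\textbf{Proof.} Both $A$ and $qX^\circ+A$ (for any $y>0$) are supermartingales, so $q$ is a semimartingale. The pathwise Lebesgue decomposition of the finite variation parts gives the stated form, except that $L$ is so far only singular and of finite variation. For a wealth process $X$, the finite variation part of $qX+A$ is
\begin{equation}
\big(bX+g\cdot Z-qf(t,X,Z)-\ell\big)dt-q\,dC-X_-dL-d\Lambda , \tag{3.3}
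\end{equation}
and this measure must be nonpositive.

Fix rationals $0<x_1<x_2$ and processes $z,h$ with
\[
h_t\ge\max_{i=1,2}f(t,x_i,z_t),\qquad \int_0^T(|z|^2+|h|)dt<\infty .
\]
Put $N=\int z\cdot dW-\int h\,dt$. For $s\in D$, let $\sigma_s$ be the first time after $s$ at which $|N-N_s|=(x_2-x_1)/2$, or $\infty$ if there is none. By convexity,
\[
X=\big(\tfrac12(x_1+x_2)+N-N_s\big)1_{[s,\sigma_s)}
\]
is a wealth process on $[s,T]$. It has $Z=z$ and $dC=(h-f(t,X,z))dt$ before $\sigma_s$, and everything is withdrawn at $\sigma_s$. Since $N$ is continuous, the countably many intervals $(s,\sigma_s)$ cover $(0,T]$. The absolutely continuous and singular parts of (3.3) thus give
\begin{equation}
\min(bx_1,bx_2)+g\cdot z-qh\le\ell,\qquad x_1(dL)^-\le d\Lambda. \tag{3.4}
\end{equation}
By (A2), the pair $z=0$, $h=\max_if(t,x_i,0)$ is allowed for all $x_1<x_2$. Letting $x_1\to\infty$ shows that $L$ is nondecreasing.

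The first inequality in (3.4) does not need the integrability of $(z,h)$: use the pair just mentioned outside $\{|z|+|h|\le k\}$ and let $k\to\infty$. Apply it to a countable dense family of selections of the closed sets $\{(z,h):h\ge\max_if(t,x_i,z)\}$. Outside one null set, it then holds for all rationals $0<x_1<x_2$ and all points of these sets.

Now let $(x,z)\in\dom f$ and $0<\varepsilon<1$, and put $(x_\varepsilon,z_\varepsilon)=(1-\varepsilon)(x,z)+\varepsilon(1,0)$. By (A2) and convexity, $f(t,\cdot,z_\varepsilon)$ is finite on $[(1-\varepsilon)x,\infty)$, and hence continuous at $x_\varepsilon$. Letting $x_1,x_2\to x_\varepsilon$ yields
\[
bx_\varepsilon+g\cdot z_\varepsilon-\ell\le qf(t,x_\varepsilon,z_\varepsilon)\le q\big[(1-\varepsilon)f(t,x,z)+\varepsilon f(t,1,0)\big].
\]
Letting $\varepsilon\to0$ proves (3.2). $\blacksquare$

\medskip
For $p\ge0$ and $u\in\dom f(t,\cdot)$, define
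\[
\partial_pf(t,u)=\{v:\ v\cdot(u'-u)\le p\,(f(t,u')-f(t,u))\text{ for all }u'\in\dom f(t,\cdot)\}.
\]
For $p>0$ this is $p$ times the subdifferential, and for $p=0$ it is the normal cone to the domain. The adjoint inclusion along a wealth process is
\begin{equation}
dq=b\,dt+g\cdot dW,\qquad q\ge0,\qquad (b_t,g_t)\in\partial_{q_t}f(t,X_t,Z_t), \tag{3.5}
\end{equation}
with $(b,g)\in\mathcal L$. At interior points of the domain where $f$ is differentiable, it reads $dq=q(f_xdt+f_z\cdot dW)$.

\begin{theorem}
Assume (A1)--(A4), and let $(X,Z,C)$ be a wealth process with $X_0\le y$ and $EX_T=c$. It is optimal if and only if there are $\mu>0$ and a solution $q$ of (3.5) such that
\begin{gather}
X_T=(\mu-q_T)^+, \tag{3.6}\\
q_0(y-X_0)=0,\qquad \int_0^Tq\,dC=0, \tag{3.7}\\
qX\text{ is of class (D)}. \tag{3.8}
\end{gather}
In that case $\mu$ and $q$ can be chosen so that $qX\le\mu^2/4$.
\end{theorem}

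\textbf{Proof.} (1) \emph{Necessity.} Take $\mu$ and $(q,A)$ from Lemma 3.1, and set $S=qX+A$. Then
\[
E[q_TX_T]\le ES_T\le q_0X_0+A_0\le q_0y+A_0=E[q_TX_T].
\]
So $q_0(y-X_0)=0$, and $S$ is a martingale with $S_T=q_T(\mu-q_T)^+\le\mu^2/4$. In particular $qX\le\mu^2/4$.

The measure (3.3) now vanishes. By Lemma 3.2 each of its four terms is nonpositive, so each vanishes. Together with (3.2), this gives
\[
(b,g)\in\partial_qf(t,X,Z),\qquad q\,dC=0,\qquad X_-dL=0 .
\]

It remains to remove $L$. Let
\begin{equation}
\tau=\inf\{t:\ X_t=0\text{ or }X_{t-}=0\},\qquad \inf\emptyset=\infty. \tag{3.9}
\end{equation}
Since $\Gamma^0X$ is a nonnegative supermartingale, $X=0$ on $[\tau,T]$. Hence $Z=0$ and $dC=0$ on $(\tau,T]$. Define
\[
R_t=\Gamma^0_t\int_{(0,t]}\frac{dL}{\Gamma^0}\ge0,\qquad\text{so that}\qquad dR=R(\beta^0dt+\gamma^0\cdot dW)+dL .
\]
The measure $dL$ is carried by $\{X_-=0\}$. Thus $R=0$ before $\tau$, and $RX\equiv0$. If $R_\tau>0$, then $X_{\tau-}=0$ and $C$ does not jump at $\tau$. Therefore $R\,dC=0$.

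Where $R>0$ we have $(X,Z)=0$, so (A3) gives $Ra^0\in\partial_Rf(t,X,Z)$. This is trivially true where $R=0$. Since $\partial_pf+\partial_{p'}f\subset\partial_{p+p'}f$, the continuous process $q+R$ solves (3.5). It satisfies (3.7), and $(q+R)X=qX\le\mu^2/4$. It also satisfies (3.6), because $R_T\ge0$ and $R_T=0$ on $\{X_T>0\}$.

(2) \emph{Sufficiency.} Let $(\tilde X,\tilde Z,\tilde C)$ be a wealth process with $\tilde X_0\le y$ and $E\tilde X_T=c$. By (3.7), the finite variation part of $q(\tilde X-X)$ is
\[
\big[b(\tilde X-X)+g\cdot(\tilde Z-Z)-q\big(f(t,\tilde X,\tilde Z)-f(t,X,Z)\big)\big]dt-q\,d\tilde C .
\]
It is nonpositive by (3.5). So $q(\tilde X-X)$ is a local supermartingale bounded below by $-qX$. By (3.8) and Fatou's lemma it is a supermartingale, whence
\[
E[q_T(\tilde X_T-X_T)]\le q_0(y-X_0)=0 .
\]
By (3.6), every $x\ge0$ satisfies
\[
(x-\mu)^2\ge(X_T-\mu)^2-2q_T(x-X_T)+(x-X_T)^2 .
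\]
Taking $x=\tilde X_T$ and expectations gives $\operatorname{Var}\tilde X_T\ge\operatorname{Var}X_T+E(\tilde X_T-X_T)^2$. $\blacksquare$

\section{Existence of the optimal solution and the FBSDE}

\begin{theorem}
Assume (A1)--(A4). Problem (2.3) has a unique solution $\xi^*$. It is bounded, and (3.5)--(3.8) have a solution along $X^{\xi^*}$.
\end{theorem}

\textbf{Proof.} The feasible set is nonempty, closed and convex in $L^2$, so it has a unique element of least norm. The rest follows from Lemma 2.5 and Theorem 3.3. $\blacksquare$

\medskip
With a deterministic interest rate, the optimum also solves the self-financing problem, whatever the growth of $f$.

\begin{corollary}
Assume (A1)--(A4). Suppose that $f(t,x,0)=-r(t)x$ with $r$ bounded and deterministic, and that (A3) holds with $\beta^0=-r$ and $\gamma^0$ bounded. If $c>y\exp\int_0^Tr\,dt$, then $X=X^{\xi^*}$ has $X_0=y$ and $C=0$.
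\end{corollary}

\textbf{Proof.} Take $\mu$ and $q$ from Theorem 3.3. The function $\bar x_t=\mu\exp(-\int_t^Tr\,ds)$ is a wealth process, so $X\le\bar x$ by Lemma 2.5. Testing (3.5) at $u'=(x,0)$ and letting $x\to\infty$ gives $b\le-rq$. Hence $q\exp\int r\,dt$ is a nonnegative supermartingale, and $q$ stays at zero after its first zero $\zeta$.

On $\{\zeta\le t\}$ we thus have $\xi^*=\mu$, and so
\[
X_t\ge E[\Gamma^0_T\xi^*\,|\,\F_t]/\Gamma^0_t=\bar x_t .
\]
Therefore $X=\bar x$ on $[\zeta,T]$, and $dC=0$ on $(\zeta,T]$. If $\zeta=0$, then $c=\mu$ and $y\ge\bar x_0$, contrary to the assumption on $c$. So $q_0>0$ and $X_0=y$. There is no withdrawal before $\zeta$ by (3.7), and none at $\zeta$ because $X_{\zeta-}\le\bar x_\zeta=X_\zeta$. $\blacksquare$

\medskip
From now on $f$ is the restriction of a finite convex function on $\R^{1+d}$, also denoted by $f$, with subdifferential $\partial f$. The FBSDE of \cite{ji} becomes
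\begin{equation}
\left\{
\begin{array}{l}
dq=q(\beta\,dt+\gamma\cdot dW),\quad q_0=\lambda,\quad(\beta,\gamma)\in\partial f(t,X,Z),\\[2pt]
-dX=f(t,X,Z)dt-Z\cdot dW,\quad X_T=(\mu-q_T)^+,\\[2pt]
X_0=y,\quad EX_T=c.
\end{array}
\right. \tag{4.1}
\end{equation}
A \emph{bounded solution} consists of constants $\lambda,\mu>0$ and processes satisfying (4.1), with $X$ bounded, $(\beta,\gamma)\in\mathcal L$ and $\int_0^T(|Z|^2+|f(t,X,Z)|)dt<\infty$ a.s. Consider the following assumption.

\medskip
(Q) $f$ is progressively measurable, finite and convex on $\R^{1+d}$, and $f(t,0,0)=0$. There are constants $K,K_n\ge0$ such that $x\mapsto f(t,x,z)-Kx$ is nonincreasing and $|f(t,x,z)|\le K_n(1+|z|^2)$ for $|x|\le n$.
\medskip

Under (Q), test the subgradient inequality at $(x\pm1,z)$, and at $(x,z+v)$ with $|v|=1+|z|$. For $|x|\le n$ and $(\beta,\gamma)\in\partial f(t,x,z)$ this gives
\begin{equation}
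\beta\le K,\qquad|\beta|\le K_n'(1+|z|^2),\qquad|\gamma|\le K_n'(1+|z|). \tag{4.2}
\end{equation}
In particular (A1)--(A3) hold, with $a^0$ a bounded selection of $\partial f(t,0,0)$.

\begin{theorem}
Assume (Q), (A4) and $\rho(c)>y$. Then (4.1) has a bounded solution. All bounded solutions have the same $(X,Z)$, and $X=X^{\xi^*}$ is optimal for (2.2).
\end{theorem}

\textbf{Proof.} (1) \emph{Existence.} Let $X=X^{\xi^*}$, and take $\mu$ and $q$ from Theorem 3.3. Since $f(t,x,0)\le Kx$ for $x\ge0$, the function $\mu e^{K(T-t)}$ is a wealth process. It dominates $X$, so $X$ is bounded.

By the sum rule for subdifferentials and measurable selection, (3.5) can be written as
\[
(b,g)=qa-(\nu,0),\qquad a\in\partial f(t,X,Z),\quad\nu\ge0,\quad\nu X=0 .
\]
By (4.2), $a\in\mathcal L$, so $q=\Gamma^a(q_0-\int\nu/\Gamma^a\,dt)$. Thus $q\le q_0\Gamma^a$, with equality up to the time $\tau$ of (3.9). Since $\tau=\infty$ on $\{\xi^*>0\}$, we obtain $\xi^*=(\mu-q_0\Gamma^a_T)^+$.

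If $q_0=0$, then $\xi^*=c$, which contradicts $\rho(c)>y$. So $q_0>0$, and $q>0$ on $[0,\tau\wedge T]$. Now (3.7) gives $X_0=y$ and $C=0$. Hence $(X,Z,q_0\Gamma^a)$ is a bounded solution with $\lambda=q_0$.

(2) \emph{Optimality and uniqueness.} Take any bounded solution, with $|X|\le n$. The process $\Gamma^0X$ is a local supermartingale of class (D) with nonnegative terminal value. Hence $X\ge0$, and $X$ is a wealth process.

It\^o's formula for $\exp((2K_n+2)X)$ and localization show that $E[\int_\sigma^T|Z|^2dt\,|\,\F_\sigma]$ is bounded uniformly over stopping times $\sigma$. By (4.2), $\int\gamma\cdot dW$ is a BMO martingale. Its stochastic exponential $\Gamma^{(0,\gamma)}$ is therefore a uniformly integrable martingale \cite[Theorem 2.3]{kaz}. Since $qX\le n\lambda e^{KT}\Gamma^{(0,\gamma)}$, condition (3.8) holds. Theorem 3.3 gives $X_T=\xi^*$.

Finally, by part (2) of the proof of Theorem 3.3, $q(X^{\xi^*}-X)$ is a supermartingale. It vanishes at $0$ and at $T$, and hence identically. So $X=X^{\xi^*}$, and $X$ determines $Z$. $\blacksquare$

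\medskip
\textbf{Remark.} The model of \cite{ji} is covered, with or without differentiability. There $f$ is convex and Lipschitz, and $f(t,0,0)\ge0$ is square integrable. Let $(\underline X,\underline Z)$ solve the BSDE with terminal value $0$. Replace $y$ by $y-\underline X_0$, and $f$ by
\[
f(t,\underline X_t+x,\underline Z_t+z)-f(t,\underline X_t,\underline Z_t).
\]
Terminal wealths are unchanged, and the new generator satisfies (Q). For $\xi\in L^2$, the linearization in Step 1 of Appendix A shows that $X^\xi$ is the square integrable solution of the BSDE. Ji's assumption (H5) implies (A4), by adding a small constant to his feasible terminal wealth, and his (H6) is $\rho(c)>y$. Theorem 4.3 then gives his optimality condition and his FBSDE, with $\lambda_1=2\lambda$ and $\lambda_2=-2\mu$. In particular, the sufficient condition in his Theorem 4.6 is also necessary.

\medskip
Beyond quadratic growth, condition (3.8) cannot be dropped. In the next theorem, $\inf G<0$ means that some portfolio earns a risk premium.

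\begin{theorem}
Let $f(t,x,z)=G(z)$, where $G:\R^d\to\R$ is convex, $G(0)=0$ and $\inf G<0$. Fix $y>0$. Then $\bar c(y)>y$, and the following are equivalent.
\begin{enumerate}
\item[(i)] For every $c\in(y,\bar c(y))$, every bounded solution of (4.1) is optimal for (2.2).
\item[(ii)] $\limsup_{|z|\to\infty}G(z)/|z|^2<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\section{Concluding remarks}

Under (A1)--(A4), the optimal terminal wealth is a put on a continuous adjoint process, regardless of the smoothness or growth of the generator. Growth matters for the converse: for the superquadratic generators of Theorem 4.4, solving the FBSDE does not certify optimality, and (3.8) must be checked as well.

Convexity is used throughout. We have not treated the endpoint $c=\bar c(y)$, and we do not claim that $\mu$ or $q$ is unique. Outside the settings of Corollary 4.2 and Theorem 4.3, withdrawals can occur. For example, if trading is forbidden and the interest rate is random, then $\xi^*=\mu\wedge y\exp\int_0^Tr\,dt$. In such cases Theorem 3.3 concerns the problem with withdrawals only.

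\section*{Appendix A. Proof of Lemma 2.5}

The map $(X,Z,C)\mapsto(\Gamma^0X,\Gamma^0(Z+X\gamma^0),\int\Gamma^0dC)$ is a bijection onto the wealth processes of the generator $F$ defined by
\[
F\big(t,\Gamma^0x,\Gamma^0(z+x\gamma^0)\big)=\Gamma^0\big[f(t,x,z)-\beta^0x-\gamma^0\cdot z\big]\ge0 .
\]
The generator $F$ satisfies (A1). If $(q,A)$ is a deflator for $F$, then $(\Gamma^0q,A)$ is one for $f$. We may therefore assume $f\ge0$.

Put $f=+\infty$ for $x<0$, and let
\[
f_n(t,u)=\inf_v\{f(t,v)+n|u-v|\}.
\]
These functions are convex, nonnegative and $n$-Lipschitz. They vanish at $0$ and increase to $f$. Let $(Y^n,V^n)$ be the square integrable solution of the BSDE with generator $f_n$ and terminal value $\xi\wedge n$. By the comparison theorem \cite{epq97}, the $Y^n$ are bounded, nonnegative and increasing in $n$. They are supermartingales because $f_n\ge0$.

Suppose that $a$ is bounded, that $k\ge0$ satisfies $E\int_0^Tk^2dt<\infty$, and that
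\begin{equation}
f_m(t,u)\ge a_t\cdot u-k_t\qquad\text{for all }u. \tag{A.1}
\end{equation}
Put $A_t=E[\int_t^T\Gamma^ak\,ds\,|\,\F_t]$. By It\^o's formula, $\Gamma^aX+A$ is a nonnegative local supermartingale whenever $X$ is a wealth process on some $[s,T]$, or $X=Y^n$ with $n\ge m$. It is thus a supermartingale, and $(\Gamma^a,A)$ is a deflator. We use this observation twice.

\emph{Step 1.} Choose $a\in\partial f_m(t,Y^m,V^m)$ and $k=a\cdot(Y^m,V^m)-f_m(t,Y^m,V^m)$. Then (A.1) holds, and $\Gamma^aY^m+A$ is a true martingale. So
\[
Y^m_0=E[\Gamma^a_T(\xi\wedge m)]-A_0 .
\]
If $\rho^*$ denotes the supremum in the lemma, it follows that
\begin{equation}
\sup_mY_0^m\le\rho^*\le\rho(\xi). \tag{A.2}
\end{equation}
The second inequality holds by the definition of a deflator. Moreover, if $X$ is a wealth process with $X_T\ge\xi$, then $\Gamma^a(X-Y^m)$ is a supermartingale with nonnegative terminal value. Hence $X\ge Y^m$.

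\emph{Step 2.} By (A.2) we may assume $\sup_mY^m_0<\infty$. An increasing limit of right-continuous nonnegative supermartingales with bounded initial values is a c\`adl\`ag supermartingale \cite[VI.18]{dm}. So $Y=\lim Y^n$ satisfies $Y_T=\xi$ and $dY=V\cdot dW-dB$, with $B$ nondecreasing.

Fix $m$ and $j$. On $\{|(Y,V)|\le j\}$, choose $a\in\partial f_m(t,Y,V)$ and $k=a\cdot(Y,V)-f_m(t,Y,V)$. Elsewhere set $a=0$ and $k=0$. Then (A.1) holds. By monotone convergence, $\Gamma^aY+A$ is a supermartingale. Its finite variation part is $\Gamma^a[(a\cdot(Y,V)-k)dt-dB]$, so
\[
dB\ge f_m(t,Y,V)1_{\{|(Y,V)|\le j\}}dt .
\]
Letting $j,m\to\infty$ gives $dB\ge f(t,Y,V)dt$. Thus $Y$ is a wealth process, and equality holds throughout (A.2). By Step 1, $X^\xi=Y$ is minimal. $\blacksquare$

\section*{Appendix B. Proof of Theorem 4.4}

Take $\theta\in\partial G(0)$ and $a^0=(0,\theta)$. Since $\inf G<0$, we have $\theta\ne0$. Since $\Gamma^0$ is a martingale, $\rho(c)=c$ for constants $c$. So (ii) implies (i) by Theorem 4.3.

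For $\alpha>0$, let $z(\alpha)$ minimize $G(z)+|z|^2/(2\alpha)$. Then $\gamma(\alpha)=-z(\alpha)/\alpha$ belongs to $\partial G(z(\alpha))$. Monotonicity of $\partial G$ gives
\[
|\gamma(\alpha)|\le|\theta|,\qquad|z(\alpha)-z(\alpha')|\le|\theta|\,|\alpha-\alpha'| .
\]
Since $G(z)\ge\theta\cdot z$ and $0$ does not minimize $G$, we also have $-\alpha|\theta|^2\le G(z(\alpha))<0$. Holding $z(1)$ until wealth leaves $(0,2y)$ shows that $\bar c(y)>y$.

Assume now that (ii) fails, and fix $\mu\in(y,\bar c(y))$. We construct a solution of
\[
dX=-G(Z)dt+Z\cdot dW,\qquad dq=q\,\gamma\cdot dW,\qquad\gamma\in\partial G(Z)
\]
by alternating two kinds of phases. Slow phases keep $X$ above the barrier $\psi(t,q)$, where
\[
\psi(t,p)=E(\mu-p\Gamma^0_{T-t})^+ .
\]
Fast phases return the pair to the barrier by lowering $q$ while hardly moving $X$.

The function $\psi$ is a Black--Scholes put price. It is continuous on $[0,T]\times\R_+$, satisfies $\psi\ge(\mu-p)^+$, and tends to $0$ uniformly in $t$ as $p\to\infty$. For $t<T$ and $p>0$, it is smooth, $\psi_t+\frac12|\theta|^2p^2\psi_{pp}=0$, and
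\begin{equation}
0<-p\psi_p\le p\wedge\mu,\qquad0<p^2\psi_{pp}\le\frac{K(p\wedge\mu)}{\sqrt{T-t}},\qquad\mu-\psi\ge\frac{p\wedge\mu}{K}. \tag{B.1}
\end{equation}
The first two bounds come from the Black--Scholes formula. The third follows from $\mu-\psi\ge(p\wedge\mu)E[1\wedge\Gamma^0_T]$. Here and below, $K$ denotes constants that depend only on $\theta$ and $T$.

\medskip
\emph{Step 1: slow phases.} A slow phase starts at a stopping time $t_0<T$ with $q=p_0>0$ and $X=\psi(t_0,p_0)$. It uses
\[
Z=z(\alpha),\qquad\gamma=\gamma(\alpha),\qquad\alpha=-q\psi_p(t,q).
\]
The equation for $q$ is locally Lipschitz, with $\gamma$ bounded. The phase ends when $q$ leaves $(p_0/2,2p_0)$, or after a time $h\wedge\frac12(T-t_0)$ if that is earlier. The constant $h$ is fixed below.

Since $Z=-\alpha\gamma$, the difference $\Delta=X-\psi(t,q)$ has no martingale part:
\[
d\Delta=\big[-G(Z)+\tfrac12q^2\psi_{pp}(|\theta|^2-|\gamma|^2)\big]dt .
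\]
By (B.1), $0\le\Delta_t\le K(p_0\wedge\mu)\sqrt{t-t_0}$. We can thus fix $h>0$, depending only on $\theta$ and $T$, so that $\Delta\le(\mu-\psi)/2$. Throughout the phase,
\begin{equation}
\psi(t,q)\le X<\mu,\qquad|Z|+|G(Z)|\le K(\mu-X). \tag{B.2}
\end{equation}
Since $|\gamma|\le|\theta|$, there is a constant $h'\in(0,h]$ such that
\begin{equation}
P\big(\text{the phase lasts at least }h'\wedge\tfrac12(T-t_0)\,\big|\,\F_{t_0}\big)\ge\tfrac12. \tag{B.3}
\end{equation}

\emph{Step 2: fast phases.} The function $G$ is continuous, and differentiable on a dense set. Choose points of differentiability $z_k$ with $|z_k|\ge1$ and $G(z_k)\ge2^k|z_k|^2$, and put $\gamma_k=\nabla G(z_k)$. Convexity gives $G(z_k)\le|\gamma_k||z_k|$, so $|\gamma_k|\ge2^k|z_k|$.

\emph{Stage $k$} uses $(Z,\gamma)=(z_k,\gamma_k)$ until $W$ has moved a distance $|\gamma_k|^{-1}$ or a time $|\gamma_k|^{-2}$ has passed. The duration of the stage, the largest displacement of $X$ in it, and the integral of $|Z|^2+|G(Z)|$ over it are each at most $2^{1-k}$. By scaling and rotation, the increments of $\log q$ over successive stages are independent and have the law of $B^1_\varsigma-\varsigma/2$. Here $B$ is a $d$-dimensional Brownian motion, and $\varsigma$ is the minimum of $1$ and its exit time from the unit ball. This law has negative mean and charges $(1/4,\infty)$. Within a stage, $\log q$ stays within $3/2$ of its starting value.

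A fast phase starts at a stopping time $t_0<T$ with $q>0$ and $\psi(t_0,q)\le X<\mu$. It has an $\F_{t_0}$-measurable tolerance $0<\varepsilon<(\mu-X_{t_0})\wedge(T-t_0)$. Let $k_0$ be the least positive integer with $2^{2-k_0}\le\varepsilon$. Run the stages $k_0,k_0+1,\dots$, and stop as soon as $X=\psi(t,q)$. The duration, the displacement and the integral are then each at most $\varepsilon$.

The phase ends after finitely many stages a.s. Otherwise the law of large numbers would give $q\to0$, and so $\psi(t,q)\to\mu$, while $\psi(t,q)<X\le X_{t_0}+\varepsilon<\mu$.

\medskip
\emph{Step 3: the solution.} Choose $\lambda$ with $\psi(t,\lambda e^{-3/2})<y/2$ for all $t$, and let $0<\delta<\frac12\min(y,\mu-y)$. Start from $X_0=y$ and $q_0=\lambda$ with a fast phase, and then alternate. The $n$th fast phase has tolerance $2^{-n}\min(\delta,\mu-X,T-t)$, evaluated at its start.

By (B.3) and the conditional Borel--Cantelli lemma, the starting times $t_n$ of the slow phases increase to $T$. We have $0<X<\mu$ on $[0,T)$, and $\int_0^T(|Z|^2+|G(Z)|)dt$ is bounded by a constant. So $X$ extends continuously to $T$. The positive local martingale $q$ has a finite limit $q_T$. Letting $n\to\infty$ in $X_{t_n}=\psi(t_n,q_{t_n})$ gives
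\[
X_T=(\mu-q_T)^+ .
\]

By (B.2), $\log(\mu-X)$ has bounded It\^o coefficients in the slow phases. It falls by at most $-\log(1-2^{-n})$ in the $n$th fast phase, and these numbers are summable. Hence $X_T<\mu$, so $q_T>0$, and therefore $\int_0^T|\gamma|^2dt<\infty$. We have obtained a bounded solution of (4.1), with $\beta=0$ and $c=EX_T\le\mu<\bar c(y)$.

We next arrange that $c>y$. The first slow phase starts by time $T/2$, with $X\in[y/2,(y+\mu)/2]$. During this phase,
\[
(t,q)\in[0,3T/4]\times[(\mu-y)/4,2\lambda].
\]
On this compact set, $-G(z(-p\psi_p(t,p)))$ has a positive minimum. By (B.3), the expected integral of $-G(Z)$ over this phase is at least some $\delta_0>0$ that does not depend on $\delta$. The other slow phases contribute nonnegative amounts, and the fast phases together contribute at least $-\delta$. Choosing $\delta<\delta_0$, we get
\[
c=y-E\int_0^TG(Z)dt\ge y+\delta_0-\delta>y .
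\]

\emph{Step 4: the solution is not optimal.} Suppose it is. Theorem 3.3 then provides $\hat\mu$ and an adjoint $\hat q$ along $(X,Z)$ such that $\hat qX$ is bounded. In the first fast phase, $X\ge y/2$ and $G$ is differentiable at $Z$. There (3.5) reads $d\hat q=\hat q\,\gamma\cdot dW$, so $\hat q=(\hat q_0/\lambda)q$.

For every $n$, with positive probability each of the first $n$ stages, run to its end, raises $\log q$ by more than $1/4$. On this event $q\ge\lambda e^{-3/2}$ throughout these stages. So $\psi(t,q)<y/2\le X$, the first fast phase has not ended, and $q$ reaches $\lambda e^{n/4}$. The boundedness of $\hat qX$ therefore forces $\hat q_0=0$.

Testing (3.5) at $u'=(X+1,Z)$ shows that $\hat q$ has nonpositive drift. Thus $\hat q$ is a nonnegative supermartingale starting at $0$, and $\hat q\equiv0$. By (3.6), $X_T$ is the constant $c$. Then $y\ge\rho(c)=c$, a contradiction. Hence (i) fails. $\blacksquare$

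\end{document}
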